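\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\nf}[1]{\|#1\|_F}
\newcommand{\nn}[1]{\|#1\|_*}
\newcommand{\nop}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ninf}[1]{\|#1\|_\infty}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\hM}{\widehat M}

\title{\bf A Short Proof of the Error Bounds for\\ Incomplete Matrix Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incomplete Matrix Regression fits a partially observed matrix by sparse
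covariate effects plus a low-rank component. Fouda, Labbe and Oualkacha (2026)
state error bounds for its two coefficient matrices and its low-rank
component. We give a short proof that needs no peeling, no restricted sets and
no concentration inequality for empirical processes. The coefficient bounds
follow, in a stronger form, because the prescribed tuning sets both estimates
to zero. The low-rank bound follows from a comparison with random signs and
Markov's inequality. Its constant is free of the dimensions, the rank and the
sampling probabilities, as the original statement requires, but it depends on
the sparsity levels. We make this dependence explicit and show that, without
it, the bound is false for every estimator.
\end{abstract}

\section{Introduction}

A matrix with missing entries often comes with covariates for its rows and
columns, such as the ages of users and the genres of the films they rate.
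Incomplete Matrix Regression (\texttt{IMR}), introduced by \citet{FLO}, uses
this information by combining Lasso-penalized covariate effects with a latent
matrix penalized in nuclear norm. Theorem~1 of that paper bounds the error of
each component. Its proof confines each error to a restricted set and
establishes restricted strong convexity (RSC) there. This takes Talagrand's
inequality, symmetrization, contraction, a sharp bound on the norm of a sparse
random matrix, and a peeling argument.

This article makes three contributions. First, we show by comparing two values
of the objective that both coefficient estimates vanish. Parts (i) and (ii) of
the theorem then need no curvature argument. Second, for part (iii) we prove a
single curvature inequality, valid for all bounded matrices, by keeping the
nuclear norm inside a supremum and applying Markov's inequality. Beyond
textbook facts, the only result we quote is the matrix Bernstein inequality,
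which controls the noise, as it does in the original proof. Third, we settle an
ambiguity in part (iii). The original convention for constants does not say
whether they may depend on the sparsity levels. If they may, we prove the whole
theorem. If they may not, part (iii) is false, and we prove it with an
additional term that cannot be improved under almost uniform sampling.

Section~\ref{sec:main} gives the model, the related literature and the results.
Section~\ref{sec:disc} discusses their limits. The proofs are in the
appendices.

\section{Main Result and Related Work}\label{sec:main}

\textbf{Notation.} We write $\nf{A}$, $\nn{A}$ and $\nop{A}$ for the Frobenius,
nuclear and operator norms. The norms $\|A\|_1$ and $\ninf{A}$ and the product
$A\circ B$ are entry-wise, and $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$. The
average of the squared entries of $A$ is $\MSE(A)$. A star marks a true
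parameter, and $\Delta A=\widehat A-A^*$. The vector of $n$ ones is $\one_n$.

\subsection{The Model}

Given covariates $X\in\R^{n\times p}$ and $Z\in\R^{q\times m}$, we observe a
mask $\Omega\in\{0,1\}^{n\times m}$ and
\[
Y=\Omega\circ(X\beta^*+\Gamma^*Z+M^*+\epsilon),
\]
where $\beta^*\in\R^{p\times m}$, $\Gamma^*\in\R^{n\times q}$, and $M^*$ has
rank at most $r$ for some $r\ge1$. The estimator $(\hb,\hG,\hM)$ is any
minimizer of
\begin{equation}\label{eq:obj}
\mathcal L(\beta,\Gamma,M)=\tfrac12\nf{\Omega\circ(Y-X\beta-\Gamma Z-M)}^2
+\lambda_m\nn{M}+\lambda_\beta\|\beta\|_1+\lambda_\Gamma\|\Gamma\|_1
\end{equation}
subject to $\ninf{\beta}\le c_\beta$, $\ninf{\Gamma}\le c_\gamma$ and
$\ninf{M}\le c_m$, where $c_\beta,c_\gamma,c_m$ are positive constants.

\subsection{Related Work}

The analysis of noisy matrix completion through RSC goes back to \citet{NW}.
The proof of \citet{FLO}, which is the only earlier argument for their theorem
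that we know, follows \citet{Klopp} and \citet{Robin}. The inequalities closest
to our Lemma~\ref{lem:curv} are those of \citet[Chapter~10]{Wain} and
\citet[Lemma~3.4]{LW}, whose tolerance is also linear in the nuclear norm. All
of these arguments control a supremum on each of a sequence of shells and then
sum over the shells.

Our argument adapts known ideas. The two-point comparison in
Lemma~\ref{lem:curv} is the standard proof of the contraction principle
\citep{LT}, and \citet{MZ} showed that it tolerates an arbitrary additive term.
Subtracting a term inside the supremum, instead of localizing, is the idea
behind offset Rademacher complexity \citep{LRS}. There the offset is quadratic,
whereas ours is the nuclear norm. It is classical that a large penalty makes
the Lasso vanish \citep{OPT}; our observation is that the tuning in the theorem
lies in this range. The nuclear-norm inequality \eqref{eq:nuc} comes from the
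decomposition of \citet{RFP}.

Finally, error terms caused by non-identifiability are familiar in low-rank
plus sparse models \citep{ANW,KLT}, and the low-rank bound of \citet{Robin}
also contains a sparsity term. Proposition~\ref{prop:lower} is the counterpart
of this phenomenon for \texttt{IMR}.

\subsection{Upper Bounds on the Estimation Errors}

The assumptions are those of \citet{FLO}.

\begin{assumption}\label{A1}
The true parameters satisfy the constraints of \eqref{eq:obj}, together with
$\ninf{X\beta^*}\le c_{x\beta}$ and $\ninf{\Gamma^*Z}\le c_{\gamma z}$. The
covariates satisfy $\ninf{X}\le1$, $\ninf{Z}\le1$,
$X^\top X\succeq\kappa_xnI_p$ and $ZZ^\top\succeq\kappa_zmI_q$, for constants
$\kappa_x,\kappa_z>0$. Also, $\max(r,p,q)<\min(n,m)$.
\end{assumption}

\begin{assumption}\label{A2}
The $\epsilon_{ij}$ are independent and centered, with
$\E e^{t\epsilon_{ij}}\le e^{\sigma^2t^2/2}$ for all real $t$.
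\end{assumption}

\begin{assumption}\label{A3}
The $\Omega_{ij}\sim\operatorname{Bernoulli}(\pi_{ij})$ are independent of each
other and of $\epsilon$, and $0<\pi_{\min}\le\pi_{ij}\le\pi_{\max}\le1$.
\end{assumption}

Let $s_\beta$ and $s_\Gamma$ count the nonzero entries of $\beta^*$ and
$\Gamma^*$, and put
\begin{gather*}
d_x=\max_k\sum_i|X_{ik}|,\qquad d_z=\max_k\sum_j|Z_{kj}|,\qquad
\sigma_x=\nop{X},\qquad \sigma_z=\nop{Z},\\
N=n+m,\qquad D=\pi_{\max}(n\vee m),\qquad h=c_{x\beta}+c_{\gamma z}.
\end{gather*}
The original theorem prescribes
\begin{equation}\label{eq:tune}
\begin{gathered}
\lambda_\beta\asymp d_x+\sigma\sqrt{n\log(nm)},\qquad
\lambda_\Gamma\asymp d_z+\sigma\sqrt{m\log(nm)},\\
\lambda_m\asymp\sigma_x+\sigma_z+\sigma\sqrt{D\log N}.
\end{gathered}
\end{equation}
As in the original proof, the constants in \eqref{eq:tune} must be large
enough; Remark~\ref{rem:small} shows that the theorem fails otherwise. It
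suffices that
\begin{equation}\label{eq:large}
\begin{gathered}
\lambda_\beta>(2c_m+h)d_x+\sigma\sqrt{2n\log(pmN)},\\
\lambda_\Gamma>(2c_m+h)d_z+\sigma\sqrt{2m\log(qnN)},\qquad
\lambda_m\ge16\sigma\sqrt{D\log N}.
\end{gathered}
\end{equation}
This is compatible with \eqref{eq:tune}, since $pmN$ and $qnN$ are at most
$(nm)^2$. The constants hidden in $\lesssim$ below depend only on
$c_\beta,c_\gamma,c_m,c_{x\beta},c_{\gamma z},\kappa_x,\kappa_z$ and the
constants in \eqref{eq:tune}. In particular, they do not depend on $\sigma$,
$s_\beta$ or $s_\Gamma$.

The three rates stated by \citet{FLO}, each with probability at least $1-8/N$,
are
\begin{align*}
R_\beta&=\frac{(c_m+c_{\gamma z})s_\beta}{\pi_{\min}pm}
+\frac{\sigma s_\beta}{\pi_{\min}pm}\sqrt{\frac{\log(nm)}{n}}
+\frac{\pi_{\max}}{\pi_{\min}^2(n\wedge m)},\\
R_\Gamma&=\frac{(c_m+c_{x\beta})s_\Gamma}{\pi_{\min}nq}
+\frac{\sigma s_\Gamma}{\pi_{\min}nq}\sqrt{\frac{\log(nm)}{m}}
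+\frac{\pi_{\max}}{\pi_{\min}^2(n\wedge m)},\\
R_M&=\frac{r(\sigma_x^2+\sigma_z^2)}{\pi_{\min}^2nm}
+\frac{r\pi_{\max}\sigma^2\log N}{\pi_{\min}^2(n\wedge m)}.
\end{align*}

\begin{theorem}\label{thm}
Under Assumptions \ref{A1}--\ref{A3} and the tuning
\eqref{eq:tune}--\eqref{eq:large}, with probability at least $1-7/N$, every
minimizer has $\hb=0$ and $\hG=0$ and satisfies
\begin{align*}
(i)\quad&\MSE(\Delta\beta)\le\frac{c_\beta^2s_\beta}{pm}\lesssim R_\beta,\\
(ii)\quad&\MSE(\Delta\Gamma)\le\frac{c_\gamma^2s_\Gamma}{nq}\lesssim R_\Gamma,\\
(iii)\quad&\MSE(\Delta M)\lesssim
R_M+\frac{\pi_{\max}}{\pi_{\min}}\Bigl(\frac{s_\beta}{m}+\frac{s_\Gamma}{n}\Bigr)
\lesssim\Bigl(1+\frac{\pi_{\min}\pi_{\max}(s_\beta+s_\Gamma)}{r}\Bigr)R_M.
\end{align*}
\end{theorem}

\begin{remark}
Parts (i) and (ii) imply the original bounds at every sparsity level. Part
(iii) gives $\MSE(\Delta M)\le CR_M$ with $C\lesssim1+s_\beta+s_\Gamma$, a
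constant free of $n,m,p,q,r$ and the $\pi_{ij}$. The constant is also free of
the sparsity levels whenever
$s_\beta+s_\Gamma\lesssim r/(\pi_{\min}\pi_{\max})$.
\end{remark}

\subsection{A Lower Bound on the Estimation Error}

The sparsity term in part (iii) cannot be dropped.

\begin{proposition}\label{prop:lower}
Let $n,m\ge2$, $p=q=r=1$, $X=\one_n$ and $Z=\one_m^\top$, and set all constants
in Assumption~\ref{A1} to one. Fix any distribution of $(\Omega,\epsilon)$ and
an integer $1\le s\le m$. For every estimator $\widetilde M$, there is a
parameter satisfying Assumption~\ref{A1}, with $s_\beta=s$ and $s_\Gamma=0$,
under which
\[
\mathbb P\bigl(\MSE(\widetilde M-M^*)\ge s/m\bigr)\ge1/2.
\]
\end{proposition}

\begin{remark}
Transposition gives the lower bound $s_\Gamma/n$. Hence the additional term in
(iii) has the right order when $\pi_{\max}\asymp\pi_{\min}$, $s_\beta\le m$ and
$s_\Gamma\le n$. Now take $n=m=s$, $\pi_{ij}=1$ and $\sigma=1$. The error is at
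least one with probability at least $1/2$, while $R_M=(2+\log 2n)/n\to0$. So
the original part (iii) is false if its constant is to be uniform in the
sparsity levels. The gap lies between Lemmas 2 and 4 of \citet{FLO}. The former
needs $\lambda_m\ge2\nop{\Omega\circ(X\Delta\beta)}$, and the latter allows
$4\sigma_xc_\beta$ for this quantity. In our example, with $\hb=0$, the two
numbers are $2n$ and $4\sqrt n$.
\end{remark}

\section{Discussion}\label{sec:disc}

The short proof also shows how much the theorem says. At the prescribed tuning,
the coefficient bounds describe the zero estimator, so they are no evidence
that covariate effects are recovered. This does not bear on the experiments of
\citet{FLO}, where the Lasso penalties are chosen by cross-validation.

Two limitations remain. First, Lemma~\ref{lem:curv} carries a factor $\sqrt N$
where the argument of \citet{Klopp} has roughly $\sqrt{\pi_{\max}N}$. This
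costs nothing here, because $\lambda_m\gtrsim\sqrt N$, but it would matter for
smaller penalties. Second, we have not determined whether the factor
$\pi_{\max}/\pi_{\min}$ in (iii) is necessary.

\appendix

\section{Proof of Proposition \ref{prop:lower}}

Let $v\in\{0,1\}^m$ have $s$ ones. The two parameters
$(\beta^*,\Gamma^*,M^*)=\pm(v^\top,0,-\one_nv^\top)$ satisfy
Assumption~\ref{A1}, and both give $Y=\Omega\circ\epsilon$. Their latent
matrices are at Frobenius distance $2\sqrt{ns}$, so $\widetilde M$ is always at
distance at least $\sqrt{ns}$ from one of them. One of these two events has
probability at least $1/2$. \qed

\begin{remark}\label{rem:small}
The same design shows that the constants in \eqref{eq:tune} cannot be
arbitrary. Take $n=m$, $\pi_{ij}=1$, $\sigma=0$, $M^*=\one_n\one_n^\top$,
$\lambda_\beta=\lambda_\Gamma=n/4$ and $\lambda_m=\sqrt n$. The choices
$(\beta^*,\Gamma^*)=(0,\one_n)$ and $(\one_n^\top,0)$ both give
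$Y=2\one_n\one_n^\top$. The rate $R_\beta$ for the first and $R_\Gamma$ for the
second would force $\nf{\hb}+\nf{\hG}=O(1)$. Since $\nf{Y-\hM}\ge n$, the
minimum of $\mathcal L$ would be at least $(1/2-o(1))n^2$. Yet either true
parameter has objective value $n^2/4+n^{3/2}$.
\end{remark}

\section{Proof of Theorem \ref{thm}}\label{app:thm}

Write $H=X\beta^*+\Gamma^*Z$ and $W=\Omega\circ\epsilon$, so that
$\ninf{H}\le h$. We use two lemmas, proved in Appendix~\ref{app:lem}. The first
supplies the curvature, and the second collects routine tail bounds.

\begin{lemma}\label{lem:curv}
With probability at least $1-1/N$, every $A\in\R^{n\times m}$ with
$\ninf{A}\le1$ satisfies
\[
\pi_{\min}\nf{A}^2\le\nf{\Omega\circ A}^2+12\sqrt N\,\nn{A}+1.
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
With probability at least $1-6/N$, all of the following hold:
\begin{enumerate}
\item[(a)] $\ninf{X^\top W}\le\sigma\sqrt{2n\log(pmN)}$ and
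$\ninf{WZ^\top}\le\sigma\sqrt{2m\log(qnN)}$;
\item[(b)] $\nf{\Omega\circ H}^2\le2\pi_{\max}\nf{H}^2+h^2N$;
\item[(c)] $\nop{W}\le8\sigma\sqrt{D\log N}$, provided that $D\ge\log N$.
\end{enumerate}
\end{lemma}

We work on the intersection of these events, which has probability at least
$1-7/N$. The rest of the argument is deterministic.

\subsection{Upper Bounds for $\Delta\beta$ and $\Delta\Gamma$}

Let $E=\Omega\circ(Y-\hM)=W+\Omega\circ(H-\Delta M)$. Since
$\ninf{H-\Delta M}\le h+2c_m$, Lemma~\ref{lem:noise}(a) and \eqref{eq:large}
give $\ninf{X^\top E}<\lambda_\beta$ and $\ninf{EZ^\top}<\lambda_\Gamma$.
Expanding the loss and dropping a nonnegative square, we obtain
\begin{align*}
0&\ge\mathcal L(\hb,\hG,\hM)-\mathcal L(0,0,\hM)\\
&\ge\lambda_\beta\|\hb\|_1+\lambda_\Gamma\|\hG\|_1-\langle E,X\hb+\hG Z\rangle\\
&\ge\bigl(\lambda_\beta-\ninf{X^\top E}\bigr)\|\hb\|_1
+\bigl(\lambda_\Gamma-\ninf{EZ^\top}\bigr)\|\hG\|_1.
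\end{align*}
Hence $\hb=0$ and $\hG=0$, so $\nf{\Delta\beta}^2\le c_\beta^2s_\beta$ and
$\nf{\Delta\Gamma}^2\le c_\gamma^2s_\Gamma$. As $\pi_{\min}\le1$, we have
$s_\beta/(pm)\le R_\beta/c_m$ and $s_\Gamma/(nq)\le R_\Gamma/c_m$. This proves
(i) and (ii).

\subsection{Upper Bound for $\Delta M$}

Write $\Delta=\Delta M$. Since $\sigma_x^2\ge\kappa_xn$ and
$\sigma_z^2\ge\kappa_zm$, the tuning \eqref{eq:tune} gives
\begin{equation}\label{eq:scale}
\lambda_m\gtrsim\sqrt N,\qquad
R_M\asymp\frac{r\lambda_m^2}{\pi_{\min}^2nm}\gtrsim\frac{rN}{\pi_{\min}^2nm}.
\end{equation}
The last bound implies the second inequality in (iii). If $D<\log N$, then
$\pi_{\min}^2nm\le D^2\le N$, and so $\MSE(\Delta)\le4c_m^2\lesssim R_M$. We
may therefore assume that $D\ge\log N$. Then $\nop{W}\le\lambda_m/2$ by
Lemma~\ref{lem:noise}(c) and \eqref{eq:large}.

Let $P$ and $Q$ be the orthogonal projections onto the column and row spaces of
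$M^*$, and let $\Delta'=(I-P)\Delta(I-Q)$. The matrices $M^*$ and $\Delta'$
have orthogonal column spaces and orthogonal row spaces, so their nuclear norms
add. Also, $\Delta-\Delta'=P\Delta+(I-P)\Delta Q$ has rank at most $2r$ and
Frobenius norm at most $\nf{\Delta}$. Two triangle inequalities and
$2\sqrt2\le3$ give
\begin{equation}\label{eq:nuc}
\nn{\hM}-\nn{M^*}\ge\nn{\Delta'}-\nn{\Delta-\Delta'}
\ge\nn{\Delta}-3\sqrt r\,\nf{\Delta}.
\end{equation}
Expanding $\mathcal L(0,0,\hM)\le\mathcal L(0,0,M^*)$ yields
\begin{align*}
\tfrac12\nf{\Omega\circ\Delta}^2+\lambda_m\bigl(\nn{\hM}-\nn{M^*}\bigr)
&\le\langle W,\Delta\rangle+\langle\Omega\circ H,\Omega\circ\Delta\rangle\\
&\le\tfrac12\lambda_m\nn{\Delta}+\nf{\Omega\circ H}^2
+\tfrac14\nf{\Omega\circ\Delta}^2.
\end{align*}
With \eqref{eq:nuc}, this becomes
\begin{equation}\label{eq:basic}
\nf{\Omega\circ\Delta}^2+2\lambda_m\nn{\Delta}
\le12\lambda_m\sqrt r\,\nf{\Delta}+4\nf{\Omega\circ H}^2.
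\end{equation}
Because $\lambda_m\gtrsim\sqrt N$, the left side controls both norms on the
right of Lemma~\ref{lem:curv}. Applying that lemma to $\Delta/(2c_m)$, and then
\eqref{eq:basic} and Lemma~\ref{lem:noise}(b), we find
\begin{align*}
\pi_{\min}\nf{\Delta}^2
&\le\nf{\Omega\circ\Delta}^2+24c_m\sqrt N\,\nn{\Delta}+4c_m^2\\
&\lesssim\lambda_m\sqrt r\,\nf{\Delta}+\pi_{\max}\nf{H}^2+N.
\end{align*}
Solving this quadratic inequality and using $N\lesssim\lambda_m^2$ gives
\[
\nf{\Delta}^2\lesssim\frac{r\lambda_m^2}{\pi_{\min}^2}
+\frac{\pi_{\max}}{\pi_{\min}}\nf{H}^2.
\]
Finally, $X\beta^*$ has at most $s_\beta$ nonzero columns and $\Gamma^*Z$ has
at most $s_\Gamma$ nonzero rows. Thus
$\nf{H}^2\le2c_{x\beta}^2ns_\beta+2c_{\gamma z}^2ms_\Gamma$. Dividing by $nm$
and using \eqref{eq:scale} proves (iii). \qed

\begin{remark}
The hypothesis of Lemma~2 of \citet{FLO} implies that
$W'=W-\Omega\circ(X\Delta\beta+\Delta\Gamma Z)$ has operator norm at most
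$\lambda_m/2$. When this holds, compare the minimizer with $(\hb,\hG,M^*)$. The
calculation above applies with $W'$ in place of $W$ and $0$ in place of $H$,
and gives $\MSE(\Delta M)\lesssim R_M$. So we also recover the original bound,
with no sparsity term, whenever the hypothesis of its original proof is met.
\end{remark}

\section{Proofs of Lemmas in Appendix \ref{app:thm}}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:curv}}

Maxima over $A$ and $B$ are taken on the cube $[-1,1]^{n\times m}$. Let $\xi$
be an $n\times m$ matrix of independent uniform signs, independent of $\Omega$,
and set
\begin{align*}
F&=\max_A\Bigl\{\sum_{ij}(\pi_{ij}-\Omega_{ij})A_{ij}^2-12\sqrt N\,\nn{A}\Bigr\},\\
G&=\max_A\Bigl\{\sum_{ij}2\xi_{ij}A_{ij}-12\sqrt N\,\nn{A}\Bigr\}.
\end{align*}
The conclusion holds whenever $F\le1$, and taking $A=0$ shows that $F\ge0$. By
Markov's inequality, it suffices to prove $\E F\le\E G\le1/N$.

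\textbf{Comparing $F$ with $G$.} Let $g$ be a continuous function on the cube,
and let $w\in[-1,1]$ be a centered random variable. The function
$t\mapsto\max_A\{g(A)+tA_{ij}^2\}$ is convex, so on $[-1,1]$ it lies below its
chord. Therefore
\begin{align*}
\E\max_A\{g(A)+wA_{ij}^2\}
&\le\tfrac12\max_{A,B}\{g(A)+g(B)+A_{ij}^2-B_{ij}^2\}\\
&\le\tfrac12\max_{A,B}\{g(A)+g(B)+2|A_{ij}-B_{ij}|\}\\
&=\E\max_A\{g(A)+2\xi_{ij}A_{ij}\}.
\end{align*}
The equality holds because exchanging $A$ and $B$ lets us drop the absolute
value. Now replace the terms $(\pi_{ij}-\Omega_{ij})A_{ij}^2$ of $F$ by
$2\xi_{ij}A_{ij}$, one at a time, conditioning at each step on the variables at
all other positions. No step decreases the expectation, so $\E F\le\E G$.

\textbf{Bounding $G$.} We always have $G\le2nm\le N^2/2$. Since
$\langle\xi,A\rangle\le\nop{\xi}\nn{A}$, we have $G=0$ unless
$\nop{\xi}>6\sqrt N$. The unit spheres of $\R^n$ and $\R^m$ have $1/4$-nets of
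at most $9^n$ and $9^m$ points \citep[Corollary~4.2.13]{Ver}. Moving the
leading singular vectors $u,v$ to the nets changes $u^\top\xi v$ by at most
$\nop{\xi}/2$. Hence $\nop{\xi}>6\sqrt N$ forces $u^\top\xi v>3\sqrt N$ for
some pair of net points. For a fixed pair, Hoeffding's inequality bounds the
probability of this by $e^{-9N/2}$. Thus
\[
\E G\le\tfrac12N^2\,9^Ne^{-9N/2}\le\tfrac12N^2e^{-2N}\le1/N.
\]
\qed

\subsection{Proof of Lemma \ref{lem:noise}}

Parts (a) and (c) are trivial if $\sigma=0$, and (b) is trivial if $H=0$, so we
exclude these cases.

\textbf{(a)} Given $\Omega$, each of the $pm$ entries of $X^\top W$ is
$\sigma\sqrt n$-sub-Gaussian. Its absolute value exceeds
$\sigma\sqrt{2n\log(pmN)}$ with probability at most $2/(pmN)$. The same
reasoning applies to $WZ^\top$, so (a) fails with probability at most $4/N$.

\textbf{(b)} The sum $\sum_{ij}\Omega_{ij}H_{ij}^2$ has mean
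$\mu\le\pi_{\max}\nf{H}^2$ and variance at most $h^2\mu$. By Chebyshev's
inequality, it exceeds $2\mu+h^2N$ with probability at most
$h^2\mu/(\mu+h^2N)^2\le1/N$.

\textbf{(c)} We use the matrix Bernstein inequality
\citep[Theorem~6.2]{Tropp}. Let $T_l$ be finitely many independent, centered,
symmetric $N\times N$ matrices. Suppose that
$\E T_l^k\preceq\frac{k!}{2}b^{k-2}V_l$ for all integers $k\ge2$, where $b>0$
and the $V_l\succeq0$ are deterministic. Then, with $\nu=\nop{\sum_lV_l}$,
\[
\mathbb P\Bigl(\lambda_{\max}\Bigl(\sum_lT_l\Bigr)\ge t\Bigr)
\le N\exp\Bigl(-\frac{t^2}{2(\nu+bt)}\Bigr)\qquad\text{for all }t\ge0.
\]
Take $T_{ij}=W_{ij}J_{ij}$, where $J_{ij}=e_ie_{n+j}^\top+e_{n+j}e_i^\top$ and
$e_1,\dots,e_N$ is the standard basis. The largest eigenvalue of
$\sum_{ij}T_{ij}$ is $\nop{W}$. Since
$\E e^{|\epsilon_{ij}|/\sigma}\le2e^{1/2}<4$, we have
$\E|W_{ij}|^k\le4\pi_{\max}k!\,\sigma^k$. Moreover,
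$T_{ij}^k\preceq|W_{ij}|^kJ_{ij}^2$ and
$\sum_{ij}J_{ij}^2=\operatorname{diag}(mI_n,nI_m)$. We may therefore take
$b=\sigma$, $V_{ij}=8\pi_{\max}\sigma^2J_{ij}^2$ and $\nu=8\sigma^2D$. For
$t=8\sigma\sqrt{D\log N}$, the condition $D\ge\log N$ gives $bt\le\nu$. So (c)
fails with probability at most $Ne^{-t^2/(4\nu)}=1/N$. \qed

\end{document}
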